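# The Error of Optimal Scenario Reduction in Convex Stochastic Programming

Claude

*Autonomous unpublished manuscript*

## Sharp Bounds in Terms of the Kantorovich Functional

**Abstract.** The scenario reduction method of Dupačová, Gröwe-Kuska and Römisch bounds the uniform error in the objective by the Kantorovich distance $D$ between the initial distribution and its best reduction to $m$ scenarios. We determine how far this guarantee can be improved if $2m$ scenarios and their weights are chosen with knowledge of the integrand. Decisions range over an $n$-dimensional cube, and the integrand is convex in the decision and has Lipschitz constant one in each argument. Up to factors depending only on $n$, the worst-case error is $m^{-1/2-1/n}\sqrt D$ for $m^{-2/n}\le D\le m^{-1/n}$. It stops growing for larger $D$, and for smaller $D$ it is $D\min\{1,\sqrt{(1+\ln(m^{-2/n}/D))/m}\}$. The lower bounds hold already for scalar scenarios. With scenarios of large dimension, they hold for linear two-stage programs with random right-hand side. For scenarios in the unit cube of $\mathbb R^s$ we obtain the exact order of convergence for all $n$ and $s$. Its form changes at $n=s$ and at $n=2s$.

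**Key words.** Stochastic programming – scenario reduction – Kantorovich functional – minimal information metric – lower bounds – partial colouring

## 1. Introduction

We consider convex stochastic programs

$$\min_{x\in X}\ \mathbb E_Pf(\omega,x),\qquad X=[-1,1]^n,\tag{1}$$

where $P=\sum_ip_i\delta_{\omega_i}$ has finitely many scenarios in a closed set $\Omega\subset\mathbb R^s$. Let $c:\Omega\times\Omega\to\mathbb R_+$ be symmetric and vanish on the diagonal. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. The integrand $f:\Omega\times X\to\mathbb R$ is called *admissible* if

(A1) $f(\omega,\cdot)$ is convex and $|f(\omega,x)-f(\omega,y)|\le|x-y|$ for all $\omega,x,y$;

(A2) $|f(\omega,x)-f(\tilde\omega,x)|\le c(\omega,\tilde\omega)$ for all $\omega,\tilde\omega,x$.

The approach of Dupačová, Gröwe-Kuska and Römisch [7] has two steps. First, changes in optimal values and approximate solution sets are controlled by the *minimal information metric*

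$$d_f(P,Q)=\sup_{x\in X}|\mathbb E_Pf(\omega,x)-\mathbb E_Qf(\omega,x)|.$$

Second, (A2) is used to replace $d_f$ by the Kantorovich functional with cost $c$. By Theorem 2 of [7], the least value of that functional over all reductions to at most $m$ scenarios is

$$D_m(P)=\min\Big\{\sum_ip_i\min_{\omega\in S}c(\omega_i,\omega):\ S\subset\operatorname{supp}P,\ 1\le\#S\le m\Big\}.\tag{2}$$

It is attained by moving each deleted scenario to a nearest kept one. Hence the best error

$$\operatorname{err}_m(f,P)=\min\{d_f(P,Q):\ \operatorname{supp}Q\subset\operatorname{supp}P,\ \#\operatorname{supp}Q\le m\},$$

taken over probability measures $Q$, satisfies

$$\operatorname{err}_m(f,P)\le D_m(P).\tag{3}$$

We ask how much is lost in the second step. For $0<h\le1$ and $D>0$ put

$$\Psi(h,D)=\begin{cases}h^{3/2},&D\ge h,\\ h\sqrt D,&h^2\le D\le h,\\ D\sqrt{1+\ln(h^2/D)},&D\le h^2,\end{cases}\qquad\Phi(m,D)=\min\Big\{D,\ \frac{\Psi(m^{-1/n},D)}{\sqrt m}\Big\}.$$

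Our main result is that, for all $m\ge1$ and $D>0$,

$$\kappa\,\Phi(m,D)\ \le\ \sup\{\operatorname{err}_{2m}(f,P):\ D_m(P)\le D\}\ \le\ C\,\Phi(m,D).\tag{4}$$

The supremum extends over $\Omega$, $c$, $P$ and admissible $f$. Here and below, $C$ and $\kappa$ denote positive constants that depend only on $n$ and may change between occurrences. In particular, once the number of scenarios is doubled, the guarantee (3) can be improved by a factor tending to infinity with $m$, unless $D$ is exponentially small in $m$.

Algorithms for (2) are developed in [7,10]. Rujeerapaiboon, Schindler, Kuhn and Wiesemann [15] give worst-case bounds and approximation guarantees for the Wasserstein distance itself. Problem-based reduction in the minimal information metric is studied by Henrion and Römisch [11], and other methods that use the integrand are considered in [2,18].

The closest sharp results come from convex geometry. For averages of the functions $|\langle\omega,x\rangle|$ on the $n$-sphere, the best uniform error with $m$ terms has worst-case order $m^{-1/2-3/(2n)}$. The lower bound is due to Bourgain, Lindenstrauss and Milman [4], and the upper bound to Matoušek [13] and Siegel [16]. This is the order of the first branch of $\Phi$, in which $D$ plays no role. The subject of this paper is the dependence on $D$ in the other two branches.

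The third branch combines the gain $m^{-1/2}$ known from Bakhvalov's randomized quadrature [1] with a logarithm of the kind found in Spencer's discrepancy theorem [17]. See also [9] for randomized integration of smooth functions that depend on a parameter. We know of no earlier counterpart of the middle branch, or of the two-sided estimate (4).

Section 2 contains a balancing result for convex functions that are close in pairs. In Section 3 it yields the upper bound in (4), and an example shows that the redistribution rule of [7] cannot achieve this bound. Section 4 constructs the lower bounds, which remain valid if new scenarios may be generated. In Section 5 we derive the rates on the unit cube and treat linear two-stage programs, optimal values and approximate solution sets.

## 2. On partial colourings and convex functions

The function $\Psi$ is continuous. On each branch, the derivative of $\ln\Psi$ with respect to $\ln h$ lies in $[0,3/2]$, and that with respect to $\ln D$ lies in $[0,1]$. Thus $\Psi$ is nondecreasing in both arguments and

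$$\Psi(th,t'D)\le t^{3/2}\,t'\,\Psi(h,D)\qquad(t,t'\ge1,\ th\le1).\tag{5}$$

We shall use three published results.

**(F1)** *Partial colouring* (Lovett and Meka [12, Theorem 4]). Let finitely many $v_l\in\mathbb R^k$ and $t_l\ge0$ be given with $\sum_l\exp(-t_l^2/16)\le k/16$. Then some $\chi\in[-1,1]^k$ has at least $k/2$ coordinates in $\{-1,1\}$ and satisfies $|\langle\chi,v_l\rangle|\le t_l|v_l|$ for all $l$. In [12] these coordinates are arbitrarily close to $\pm1$, and the stated form follows by compactness.

**(F2)** *Small ball estimate* (see [14, Corollary 2.4]). Let $U\ne0$ be a linear map from $\mathbb R^N$ to a Hilbert space, with Hilbert–Schmidt norm $\|U\|_{HS}$. If $\sigma$ is uniform on $\{-1,1\}^N$, then $\|U\sigma\|<\frac12\|U\|_{HS}$ has probability at most $2\exp(-c_0\|U\|_{HS}^2/\|U\|^2)$. Here $c_0>0$ is absolute.

**(F3)** *Nets for half-spaces* ([8,3]). Given a probability measure on a finite subset of $\mathbb R^N$ and $0<\varepsilon\le1/2$, there are $O(N\varepsilon^{-1}\ln\varepsilon^{-1})$ points of that subset such that every closed half-space of measure at least $\varepsilon$ contains one of them. The implied constant is absolute.

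In the rest of this section, $a_i$ and $b_i$, $i=1,\dots,k$, are convex 1-Lipschitz functions on $X$ with $|a_i-b_i|\le D$. We set $\varphi=(a_i-b_i)_{i=1}^k:X\to\mathbb R^k$, $h_j=2^{-j}$ and $\eta(h)=h\sqrt{\min\{h,D\}}$.

The first lemma groups decisions by position and mean subgradient simultaneously. This device is adapted from the polyhedral approximations of Dudley [6] and of Bronshtein and Ivanov [5].

**Lemma 1.** *(local interpolation)*
*Let $Y$ be a finite subset of the interior of $X$. There are successively finer partitions $\mathcal Y_j$, $j\ge0$, of $Y$ into at most $2^{jn}$ cells, all singletons for large $j$, with the following property. For each $B\in\mathcal Y_j$ there is a linear subspace $V_B\subset\mathbb R^k$ of dimension at most $n+1$ such that*

$$\operatorname{dist}(\varphi(x),V_B)\le C\sqrt k\,\eta(h_j)\qquad(x\in B).$$

*If $B=\{x\}$, then $\varphi(x)\in V_B$.*

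*Proof.* Choose subgradients $a_i'(y)$ and $b_i'(y)$ for $y\in Y$. Their norms are at most one. Put

$$g(y)=\frac1k\sum_i\big(a_i'(y)+b_i'(y)\big),\qquad z(y)=y+g(y)\in(-3,3)^n.$$

Divide $[-3,3)^n$ into $2^{jn}$ equal half-open cubes, and let $\mathcal Y_j$ consist of their nonempty preimages under $z$. For $x,y$ in one cell $B$ we have

$$|x-y|^2+2\langle g(x)-g(y),x-y\rangle\le|z(x)-z(y)|^2\le36nh_j^2.\tag{6}$$

Both terms on the left are nonnegative. In particular, the cells are eventually singletons.

Fix $y\in B$ and let $r_i(x)=\varphi_i(x)-\varphi_i(y)-\langle a_i'(y)-b_i'(y),x-y\rangle$. Convexity gives

$$0\le a_i(x)-a_i(y)-\langle a_i'(y),x-y\rangle\le\langle a_i'(x)-a_i'(y),x-y\rangle\le2|x-y|,$$

and likewise for $b_i$. By (6),

$$\|r(x)\|_\infty\le Ch_j,\qquad\|r(x)\|_1\le Ckh_j^2\qquad(x\in B).$$

Let $d$ be the affine dimension of $B$, and choose $x_0,\dots,x_d\in B$ spanning a simplex of maximal $d$-dimensional volume. The barycentric coordinates $\lambda_l$ of any $x\in B$ are ratios of signed volumes, so $|\lambda_l|\le1$. Let $V_B$ be spanned by the vectors $\varphi(x_l)$. Since $\varphi-r$ is affine,

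$$w:=\varphi(x)-\sum_l\lambda_l\varphi(x_l)=r(x)-\sum_l\lambda_lr(x_l).$$

The first expression gives $\|w\|_\infty\le CD$. The second gives $\|w\|_\infty\le Ch_j$ and $\|w\|_1\le Ckh_j^2$. Now use $|w|^2\le\|w\|_1\|w\|_\infty$. □

**Lemma 2.** *(balancing)*
*Let $k\ge k_0:=200(n+1)$ and $u\in\mathbb R^k$. There is $\chi\in[-1,1]^k$ with at least $k/4$ coordinates equal to $-1$ such that $\langle\chi,u\rangle=0$ and*

$$\sup_{x\in X}|\langle\chi,\varphi(x)\rangle|\le C\sqrt k\,\Psi(k^{-1/n},D).$$

*Proof.* By compactness and continuity, it suffices to prove the estimate on any finite subset $Y$ of the interior of $X$, with a constant independent of $Y$. Apply Lemma 1.

Let $j_0\ge0$ be the largest integer with $(n+1)2^{j_0n}\le k/200$. Let $j_1$ be the smallest integer with $j_1\ge j_0$ and $h_{j_1}^2\le D$. Choose $J\ge j_1$ such that $\mathcal Y_J$ consists of singletons.

For $B\in\mathcal Y_{j_1}$ put $W_B=V_B$. For $B\in\mathcal Y_j$ with $j_1<j\le J$ put $W_B=V_B+V_{B'}$, where $B\subset B'\in\mathcal Y_{j-1}$. We apply (F1) to $u$ with threshold zero, and to an orthonormal basis of each $W_B$, $B\in\mathcal Y_j$, with threshold $4\sqrt{(n+1)(j-j_0)}$. This is permitted because

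$$1+\sum_{j\ge j_0}2(n+1)2^{jn}e^{-(n+1)(j-j_0)}\le1+\frac k{50}\le\frac k{16}.$$

After a possible change of sign, $\chi$ has at least $k/4$ coordinates equal to $-1$. Moreover, $|\langle\chi,w\rangle|\le C\sqrt{j-j_0}\,|w|$ for $w\in W_B$, $B\in\mathcal Y_j$.

Fix $x\in Y$. Let $\varphi^j$ be the orthogonal projection of $\varphi(x)$ onto $V_B$, where $x\in B\in\mathcal Y_j$. Then $\varphi^J=\varphi(x)$, $|\varphi^{j_1}|\le\sqrt kD$ and $|\varphi^j-\varphi^{j-1}|\le C\sqrt k\,\eta(h_{j-1})$. Since $\eta(h/2)\le\eta(h)/2$, summation over $j$ gives

$$|\langle\chi,\varphi(x)\rangle|\le C\sqrt k\,\Big(D\sqrt{j_1-j_0}+\eta(h_{j_1})\sqrt{1+j_1-j_0}\Big).$$

If $j_1=j_0$, the bracket equals $\Psi(h_{j_0},D)$. Otherwise $D<h_{j_0}^2$, $\eta(h_{j_1})\le D$ and $j_1-j_0\le1+\ln(h_{j_0}^2/D)$, so the bracket is at most $C\Psi(h_{j_0},D)$. Finally, $h_{j_0}\le Ck^{-1/n}$, and (5) applies. □

## 3. Scenario reduction with problem-based weights

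As in [13,16], we repeatedly delete a fixed fraction of the scenarios by partial colouring. To make use of $D$, we move mass only within the cells of an optimal Kantorovich reduction, and we keep the cost of transport to its scenarios constant. No triangle inequality for $c$ is needed, so the Fortet–Mourier costs of [7] are covered.

**Theorem 1.** *(upper bound)*
*If $f$ is admissible, $P$ has finite support, $D>0$ and $D_m(P)\le D$, then*

$$\operatorname{err}_{2m}(f,P)\le C\,\Phi(m,D).$$

*Proof.* By (3), it suffices to prove the bound $Cm^{-1/2}\Psi(m^{-1/n},D)$.

Suppose first that $m<4k_0$. Some measure carried by at most two scenarios reproduces $\mathbb E_Pf(\omega,0)$, and by (A1) its error is at most $2\sqrt n$. Thus $\operatorname{err}_{2m}(f,P)\le C\min\{D,1\}\le C\Psi(1,D)$. As $m$ is bounded, (5) gives the claim.

Now let $m\ge4k_0$ and let $S$ be optimal in (2). Put $\rho(\omega)=\min_{\tilde\omega\in S}c(\omega,\tilde\omega)$. Split $\operatorname{supp}P$ into at most $m$ cells by assigning each scenario to a minimizer. Consider a probability measure $Q$ on $\operatorname{supp}P$ with $N>2m$ atoms and $\mathbb E_Q\rho\le D$. At least $3N/4$ of its atoms satisfy

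$$Q(\{\omega\})\le8/N\qquad\text{and}\qquad Q(\{\omega\})\rho(\omega)\le8D/N.$$

Pair these atoms within cells, leaving at most $m<N/2$ unpaired. This gives $k\ge N/8\ge k_0$ disjoint pairs $(\alpha_i,\beta_i)$, labelled so that $t_i:=Q(\{\alpha_i\})\le Q(\{\beta_i\})$. The functions

$$a_i=\frac{Nt_i}{16}f(\alpha_i,\cdot),\qquad b_i=\frac{Nt_i}{16}f(\beta_i,\cdot)$$

are convex and 1-Lipschitz. Applying (A2) twice, through the point of $S$ assigned to both scenarios, gives

$$|a_i-b_i|\le\frac{Nt_i}{16}\big(\rho(\alpha_i)+\rho(\beta_i)\big)\le D.$$

Take $\chi$ from Lemma 2 with $u_i=t_i(\rho(\alpha_i)-\rho(\beta_i))$, and set

$$Q'=Q+\sum_i\chi_it_i(\delta_{\alpha_i}-\delta_{\beta_i}).$$

This is a probability measure with at most $31N/32$ atoms, and $\mathbb E_{Q'}\rho=\mathbb E_Q\rho$. By Lemma 2 and (5),

$$d_f(Q,Q')\le\frac{C\sqrt k}{N}\Psi(k^{-1/n},D)\le CN^{-1/2}\Psi(m^{-1/n},D).$$

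Start with $Q=P$ and repeat this step until at most $2m$ atoms remain. The values of $N$ decrease geometrically and exceed $2m$, so the sum of the factors $N^{-1/2}$ is at most $Cm^{-1/2}$. □

The freedom to choose the weights is essential.

*Example 1. (nearest-scenario redistribution)*
Let $N=16m$ and $D/4\le r_1<\dots<r_N\le D/2$. Let $\omega_i$ be $r_i$ times the $i$-th unit vector of $\mathbb R^N$, and let $P$ be uniform on $\Omega=\{\omega_1,\dots,\omega_N\}$. For the $\ell_1$-distance $c$ we have $D_m(P)\le D$. The integrand $f(\omega_i,x)=(-1)^iD/4$ is admissible and has mean zero.

Whichever set of at most $2m$ scenarios is kept, the rule of [7] sends all deleted mass to the kept scenario of least index. That scenario receives weight at least $7/8$, so the error is at least $3D/16$. Two scenarios of opposite parity with equal weights give error zero.

## 4. Lower bounds

Let $c(\omega,\tilde\omega)=\|\omega-\tilde\omega\|_\infty$ and

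$$\Omega=[0,R]^s,\qquad R=\tfrac12Dm^{1/s}.\tag{7}$$

Every finitely supported $P$ on $\Omega$ satisfies $D_m(P)\le D$. Indeed, we may divide $\Omega$ into $\lfloor m^{1/s}\rfloor^s$ cubes of side at most $D$ and keep one scenario from each occupied cube. For a function on $X$, let $\operatorname{osc}$ denote its maximum minus its minimum over $[0,1]^n$.

The main difficulty lies in the middle branch. We need on the order of $m$ nearly orthogonal perturbations of height at most $D$, and their curvature will be too large to be absorbed by a common quadratic term. We therefore concentrate each perturbation near its own periodic family of hyperplanes. We then add a convex function whose curvature is concentrated near the same hyperplanes. Periodicity keeps these convex functions close to each other for neighbouring scenarios.

**Theorem 2.** *(lower bound)*
*Let $1\le s\le n$, $m\ge1$ and $D>0$, and let $\Omega$ be given by (7) with the maximum norm as cost. There are an admissible $f$ and a uniform distribution $P$ on a regular grid in $\Omega$ such that*

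$$2\,d_f(P,Q)\ \ge\ \operatorname{osc}\big(\mathbb E_Pf(\omega,\cdot)-\mathbb E_Qf(\omega,\cdot)\big)\ \ge\ \kappa\,\Phi(m,D)$$

*for every probability measure $Q$ supported on at most $2m$ arbitrary points of $\Omega$.*

*Proof.* The first inequality is immediate. Put $h=m^{-1/n}$ and $M=2^{n+1}m$.

*Step 1: passage to a grid.* It suffices to find a grid $\Gamma=\{0,\dots,G-1\}^s$ with $M\le G^s\le Cm$, and convex $C$-Lipschitz functions $F_g$ on $X$, $g\in\Gamma$, with two properties. The first is

$$\sup_X|F_g-F_{g'}|\le CD\,\|g-g'\|_\infty.\tag{8}$$

The second is that every probability vector $q$ on $\Gamma$ with at most $M$ nonzero entries satisfies

$$\operatorname{osc}\Delta_q\ge\kappa\,\Phi(m,D),\qquad\text{where }\Delta_q=\sum_{g\in\Gamma}(G^{-s}-q_g)F_g.\tag{9}$$

To see this, place the node $g$ at $Rg/(G-1)$, let $P$ be uniform on the nodes, and interpolate the $F_g$ multilinearly in $\omega$. The mesh width is at least $\kappa D$, so by (8) the interpolant is $C$-Lipschitz in $\omega$. At each $\omega$ it is a convex combination of at most $2^s$ functions $F_g$. Division by a constant therefore makes it admissible. A measure $Q$ on at most $2m$ points induces a vector $q$ with at most $M$ nonzero entries, and (9) gives the assertion.

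Steps 2–5 treat $D\ge h^2$, and Step 6 treats $D<h^2$.

*Step 2: convex ridge functions.* Let $K_0\ge1$ be a constant depending only on $n$, to be fixed in Step 5. The constants in Steps 2–4 do not depend on $K_0$. Choose powers of two $H$ and $L$ with

$$K_0/h\le H<2K_0/h,\qquad L\le\min\{D,h\}/h^2<2L.\tag{10}$$

Then $1\le L\le H$. Put $A=H/L$, $N=H^n$ and

$$\delta=\frac L{H^2}=\frac1{AH}=\frac1{A^2L}\le D.$$

Write $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$ and define

$$K(t)=\Big(\frac1L\sum_{l=L}^{2L-1}\mathrm e(lt)\Big)^2=\sum_{l=2L}^{4L-1}\gamma_l\,\mathrm e(lt),\qquad w(t)=\frac L{(1+L\operatorname{dist}(t,\mathbb Z))^2}.$$

We have $0\le\gamma_l\le1/L$, $\sum_l\gamma_l=1$ and $\bar w:=\int_0^1w\le2$. By the trivial estimate and summation by parts, the $r$-th derivative of $L^{-1}\sum_{l=L}^{2L-1}\mathrm e(lt)$ has modulus at most $CL^r/(1+L\operatorname{dist}(t,\mathbb Z))$ for $r\le2$. Hence

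$$|K^{(r)}(t)|\le CL^{r-1}w(t),\qquad r=0,1,2.\tag{11}$$

Let $\beta$ be a 1-periodic function with $\beta''=w-\bar w$. Then $|\beta'|\le4$.

Let $I=\{0,\dots,H-1\}^n$. Write $i\in I$ as $i=(A\tau+\xi,\,j)$ with integers $0\le\tau<L$ and $0\le\xi<A$, and with $j\in\{0,\dots,H-1\}^{n-1}$. With $\theta_j=(1,j/H)$ and $z=\langle\theta_j,x\rangle$ set

$$u_i(x)=\delta\operatorname{Re}\big[K(Az-\tau/L)\,\mathrm e(\xi z)\big],\qquad b_i(x)=C_0\big[A^{-2}\beta(Az-\tau/L)+n|x|^2\big].$$

Clearly $|u_i|\le\delta$. By (11), the $r$-th derivative of $u_i$ with respect to $z$ has modulus at most $C_0H^{r-2}w(Az-\tau/L)$ for $r=1,2$ and a suitable absolute constant $C_0$. We use this constant in the definition of $b_i$.

The Hessians of $b_i$ and $b_i\pm u_i$ then dominate $2C_0(n\,\mathrm{Id}-\theta_j\theta_j^\top)$, which is positive semidefinite because $|\theta_j|^2\le n$. So these functions are convex. They are $C$-Lipschitz on $X$ because $w\le L\le H$ and $|\beta'|\le4$. Finally, for a constant $C_1$,

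$$\sup_X|b_i-b_{i'}|\le\frac{4C_0}{A^2}\Big(\frac{An\|j-j'\|_\infty}H+\frac{|\tau-\tau'|}L\Big)\le C_1\delta\,\|i-i'\|_\infty.\tag{12}$$

*Step 3: placement in dimension $s$.* We lay the $s$-dimensional slices of $I$ side by side, with gaps between them. Let $T=\lceil H^{(n-s)/s}\rceil$ and $G=2HT$, so that $N\le G^s\le4^nN$. Choose an injection $\zeta$ of $\{0,\dots,H-1\}^{n-s}$ into $\{0,\dots,T-1\}^s$, and define $\iota:I\to\Gamma$ by

$$\iota(i)=(i_1,\dots,i_s)+2H\,\zeta(i_{s+1},\dots,i_n).$$

Distances within a slice are preserved, and different slices are more than $H$ apart. Thus $\|\iota(i)-\iota(i')\|_\infty\ge\|i-i'\|_\infty$. The usual Lipschitz extension

$$B_g=\max_{i\in I}\big(b_i-C_1\delta\,\|g-\iota(i)\|_\infty\big)$$

is convex and $C$-Lipschitz in $x$, and (12) gives $B_{\iota(i)}=b_i$. For $\sigma\in\{-1,1\}^I$ put

$$F_{\iota(i)}=b_i+\sigma_iu_i,\qquad F_g=B_g\quad\text{for }g\notin\iota(I).$$

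These functions are convex and $C$-Lipschitz. They satisfy (8), since $\sup_X|F_g-F_{g'}|\le(C_1+2)\delta\|g-g'\|_\infty$.

*Step 4: near orthogonality.* Define $U:\mathbb R^I\to L_2([0,1]^n)$ by $Ua=\sum_ia_iu_i$, and put $\mu=\delta/\sqrt L$. We claim that

$$\|U\|_{HS}^2\ge N\mu^2/4,\qquad\|U\|^2\le2^n\mu^2.\tag{13}$$

We have

$$u_i(x)=\delta\operatorname{Re}\sum_{l=2L}^{4L-1}\gamma_l\,\mathrm e(-l\tau/L)\,\mathrm e\big((lA+\xi)\langle\theta_j,x\rangle\big).$$

The frequency in $x_1$ is the integer $\nu=lA+\xi\in[2H,4H)$, and it determines $l$ and $\xi$. Integration over $x_1$ and the Cauchy–Schwarz inequality give $\|u_i\|^2=\frac12\delta^2\sum_l\gamma_l^2\ge\delta^2/(4L)$. This is the first claim.

For the second, index $a$ by $(\tau,\xi,j)$ and put $\hat a_{l\xi j}=\sum_\tau a_{\tau\xi j}\,\mathrm e(-l\tau/L)$. Omitting the real part and integrating over $x_1$, we obtain

$$\|Ua\|^2\le\delta^2\sum_{l,\xi}\gamma_l^2\int_{[0,1]^{n-1}}\Big|\sum_j\hat a_{l\xi j}\,\mathrm e\big(\nu\langle j,x'\rangle/H\big)\Big|^2dx'.$$

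Substitute $y=\nu x'/H$. The new domain lies in $[0,4]^{n-1}$, and the Jacobian factor is at most $2^{1-n}$. By Parseval's identity the integral is at most $2^{n-1}\sum_j|\hat a_{l\xi j}|^2$. Since $l$ runs through two full periods modulo $L$, we have $\sum_l|\hat a_{l\xi j}|^2=2L\sum_\tau a_{\tau\xi j}^2$. Together with $\gamma_l\le1/L$ this proves (13).

*Step 5: choice of signs.* We have $N\ge K_0^n$ and $M/N\le2^{n+1}K_0^{-n}$. In particular, $M\le G^s$ for large $K_0$. For $Z\subset\Gamma$ with $\#Z=M$, let $W_Z\subset L_2([0,1]^n)$ be spanned by

$$1,\qquad\sum_{g\in\Gamma}B_g,\qquad B_g\ \ (g\in Z),\qquad u_i\ \ (\iota(i)\in Z).$$

This space does not depend on $\sigma$ and has dimension at most $2M+2$. Let $\Pi_Z$ be the orthogonal projection onto its orthogonal complement. If $q$ is supported in $Z$, then

$$\Pi_Z\Delta_q=G^{-s}\,\Pi_ZU\sigma.$$

For large $K_0$, (13) yields

$$\|\Pi_ZU\|_{HS}^2\ge\mu^2\big(N/4-2^n(2M+2)\big)\ge N\mu^2/8.$$

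Choose $\sigma$ uniformly at random. By (F2), the event $\|\Pi_ZU\sigma\|<\mu\sqrt{N/32}$ has probability at most $2\exp(-c_02^{-n-3}N)$. The number of sets $Z$ is at most

$$\Big(\frac{e\,4^nN}M\Big)^M=\exp\Big(N\cdot\frac MN\ln\frac{e\,4^nN}M\Big).$$

Fix $K_0$, depending only on $n$, so large that the product of these two bounds is less than one. Then some $\sigma$ avoids all these events. Since $W_Z$ contains the constants, for this $\sigma$ and every $q$ in question we get

$$\operatorname{osc}\Delta_q\ge\|\Pi_Z\Delta_q\|\ge\frac{\kappa\mu}{\sqrt N}=\kappa\sqrt L\,H^{-2-n/2}\ge\kappa\,m^{-1/2}\,h\sqrt{\min\{D,h\}}.$$

The last inequality follows from (10). This is (9) for $D\ge h^2$, and also $G^s\le Cm$.

*Step 6: the case $D<h^2$.* Now take $G=\lceil(2M)^{1/s}\rceil$ and $N=G^s$, so that $2M\le N\le Cm$. Put

$$\ell=\min\Big\{m,\ 1+\Big\lfloor\tfrac19\ln(h^2/D)\Big\rfloor\Big\},\qquad r=\lfloor M/\ell\rfloor,\qquad t=\frac{\ell\sqrt r}{2N}\ge\kappa\sqrt{\ell/m}.$$

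If $q$ has at most $M$ nonzero entries, then at least $M$ entries of $v=(1/N-q_g)_{g\in\Gamma}$ equal $1/N$. Select $\ell$ disjoint blocks of $r$ such entries, and let $\sigma$ be uniform on $\{-1,1\}^\Gamma$.

The sum of the signs in a block is symmetric, with second moment $r$ and fourth moment at most $3r^2$. By the Paley–Zygmund inequality, it is at least $\sqrt r/2$ with probability at least $3/32$. The coordinates outside the blocks contribute a nonnegative amount to $\langle\sigma,v\rangle$ with probability at least $1/2$. By independence and symmetry, each of the half-spaces $\{\langle\sigma,v\rangle\ge t\}$ and $\{\langle\sigma,v\rangle\le-t\}$ has probability at least $32^{-\ell}$.

By (F3), one set $\Sigma\subset\{-1,1\}^\Gamma$ with $\#\Sigma\le Cm\,64^\ell$ meets both half-spaces for every such $q$. Choose points $x_\sigma\in[0,1]^n$, $\sigma\in\Sigma$, on a grid, with mutual distances at least $\varrho=\frac12(\#\Sigma)^{-1/n}$. Since $64^2<e^9$,

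$$\varrho^2\ge\kappa h^2e^{-9\ell}\ge\kappa D.$$

Let $\delta=\min\{D,\varrho^2/2\}$, so that $\delta\ge\kappa D$, and define

$$F_g(x)=\max_{\sigma\in\Sigma}\big(2\langle x_\sigma,x\rangle-|x_\sigma|^2+\delta\sigma_g\big).$$

These functions are convex and $2\sqrt n$-Lipschitz. Any two differ by at most $2\delta$, so (8) holds. The term indexed by $\sigma$ equals $|x|^2-|x-x_\sigma|^2+\delta\sigma_g$. As $\varrho^2\ge2\delta$, it follows that $F_g(x_\sigma)=|x_\sigma|^2+\delta\sigma_g$. The entries of $v$ sum to zero, so $\Delta_q(x_\sigma)=\delta\langle\sigma,v\rangle$. Therefore

$$\operatorname{osc}\Delta_q\ge2\delta t\ge\kappa D\sqrt{\ell/m}.$$

Since $\ell\ge\frac1{10}\min\{m,1+\ln(h^2/D)\}$, this is (9). □

Theorems 1 and 2 together prove (4).

*Remark 1. (the Lipschitz constant in the decision)*
The estimate (3) needs no bound on this constant, and none is assumed in [7]. If the constant in (A1) is $\Lambda$, rescaling $f$ and $c$ turns the order in (4) into $\Lambda\Phi(m,D/\Lambda)$. This equals $D$ once $\Lambda\ge De^mm^{2/n}$. Under convexity and (A2) alone, the Kantorovich guarantee is therefore optimal up to a constant factor, even for $n=s=1$.

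## 5. Results for bounded scenarios and two-stage programs

On the unit cube, (3) guarantees the order $m^{-1/s}$. The best possible order is as follows.

**Corollary 1.** *(rates on the unit cube)*
*Let $\Omega=[0,1]^s$ with the maximum norm as cost, and let $m\ge2$. Up to factors depending only on $n$ and $s$, the supremum of $\operatorname{err}_m(f,P)$ over admissible $f$ and finitely supported $P$ is*

$$\begin{cases}m^{-\frac12-\frac3{2n}},&n\le s,\\[2pt] m^{-\frac12-\frac1n-\frac1{2s}},&s\le n\le2s,\\[2pt] m^{-\frac12-\frac1s}\sqrt{\ln m},&n>2s.\end{cases}$$

*The same holds if the $m$ scenarios may be chosen anywhere in $\Omega$.*

*Proof.* For the upper bound, apply Theorem 1 with $m'=\lfloor m/2\rfloor$ and $D=2(m')^{-1/s}$. For $s\le n$ the lower bound is Theorem 2 with $D=2m^{-1/s}$. For $s>n$, use the example with $s=n$ in the first $n$ coordinates. By (5), constant factors in the arguments of $\Psi$ do not affect the order. □

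For $s<n<2s$ the middle exponent exceeds both $\frac12+\frac3{2n}$ and $\frac12+\frac1s$. For instance, with two random parameters and three decisions the order is $m^{-13/12}$, whereas (3) gives $m^{-1/2}$.

The numerical study in [7] concerns a model with random right-hand sides. For reduction to given scenarios, restricting (4) to linear two-stage models with this kind of randomness does not improve the order.

**Corollary 2.** *(random right-hand sides)*
*For all $n$, $m$ and $D>0$ there are a dimension $s$, vectors $t_1,\dots,t_s$ in the unit ball of $\mathbb R^n$ and a finitely supported measure $\hat P$ on $\mathbb R^s$ with the following properties. The recourse function*

$$\hat f(\omega,x)=\min\{y\in\mathbb R:\ y\ge\langle t_l,x\rangle-\omega^{(l)},\ l=1,\dots,s\}$$

*is admissible for the maximum norm, $D_m(\hat P)\le D$, and $\operatorname{err}_{2m}(\hat f,\hat P)\ge\kappa\,\Phi(m,D)$.*

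*Proof.* Admissibility is clear. A convex 1-Lipschitz function $F$ on $X$ has a subgradient of norm at most one at every point. Hence

$$F(x)=\max_{|t|\le1}\big(\langle t,x\rangle-F^*(t)\big),\qquad F^*(t)=\max_{x\in X}\big(\langle t,x\rangle-F(x)\big).\tag{14}$$

Take $f$ and $P$ from Theorem 2 with scalar scenarios, and write $f_i=f(\omega_i,\cdot)$. Let $t_1,\dots,t_s$ be $\varepsilon$-dense in the unit ball. Put $\hat\omega_i=(f_i^*(t_l))_{l=1}^s$ and $\hat P=\sum_ip_i\delta_{\hat\omega_i}$. Then

$$\|\hat\omega_i-\hat\omega_j\|_\infty\le\sup_X|f_i-f_j|\le c(\omega_i,\omega_j),$$

so $D_m(\hat P)\le D$. By (14), $|\hat f(\hat\omega_i,x)-f_i(x)|\le2\sqrt n\,\varepsilon$ on $X$. Every reduction of $\hat P$ is the image of a reduction of $P$ with the same number of scenarios. Thus $\operatorname{err}_{2m}(\hat f,\hat P)\ge\operatorname{err}_{2m}(f,P)-4\sqrt n\,\varepsilon$, and it remains to take $\varepsilon$ small. □

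Finally, we return to the quantities estimated in Theorem 1 of [7]. Let $v_y(P)$ be the optimal value of (1) with an added first-stage cost $\langle y,x\rangle$. Let $S_\varepsilon(P)=\{x\in X:\mathbb E_Pf(\omega,x)\le v_0(P)+\varepsilon\}$, and let $\mathrm{dl}_\infty$ be the Pompeiu–Hausdorff distance. Define

$$d^{\rm val}(P,Q)=\sup_{|y|\le1}|v_y(P)-v_y(Q)|,\qquad d^{\rm sol}(P,Q)=\sup_{\varepsilon\ge1/3}\mathrm{dl}_\infty\big(S_\varepsilon(P),S_\varepsilon(Q)\big).$$

**Corollary 3.** *(optimal values and approximate solutions)*
*The estimate (4) and Corollary 1 remain valid if $d_f$ is replaced by $d^{\rm val}$ or by $d^{\rm sol}$ in the definition of the error.*

*Proof.* For $F=\mathbb E_Pf(\omega,\cdot)$ we have $v_y(P)=-F^*(-y)$. The two formulas in (14) therefore give $d^{\rm val}=d_f$.

Next put $F_P=\mathbb E_Pf(\omega,\cdot)-v_0(P)$, define $F_Q$ likewise, and let $d=d_f(P,Q)$. If $x\in S_\varepsilon(P)$, then $F_Q(x)\le\varepsilon+2d$. Moving $x$ by the fraction $2d/(\varepsilon+2d)$ towards a minimizer of $F_Q$ gives a point of $S_\varepsilon(Q)$. By symmetry, $d^{\rm sol}\le12\sqrt n\,d_f$, which proves the upper bounds.

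For the lower bounds, replace the integrand of Theorem 2 by the admissible integrand $(f(\omega,x)+2x_1)/3$. Let $x\in[0,1]^n$. Comparison with the feasible point $x-(1,0,\dots,0)$ shows that $\varepsilon:=F_P(x)\ge1/3$. Hence some point of $S_\varepsilon(Q)$ lies within $d^{\rm sol}(P,Q)$ of $x$, and so $F_Q(x)\le F_P(x)+d^{\rm sol}(P,Q)$. Exchanging $P$ and $Q$ and using Theorem 2, we obtain

$$2\,d^{\rm sol}(P,Q)\ge\operatorname{osc}(F_P-F_Q)\ge\kappa\,\Phi(m,D).\qquad\square$$

*Remark 2. (scope)*
The lower bounds in Corollary 3 concern one reduced measure that has to serve all $y$, or all $\varepsilon\ge1/3$. No such bound is claimed for a single optimal value. The dependence of the constants on $n$ has not been optimized, so the results do not predict the gain for a given model with thousands of decision variables.
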